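\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\optz}{\mathrm{OPT}_{\ell_0}}
\newcommand{\opto}{\mathrm{OPT}_{\ell_1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sparse PCA and its $\ell_1$-relaxation:\\ a short proof by systematic sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse principal component analysis (SPCA) asks for a direction of large variance with at most $k$ nonzero coordinates. Dey, Mazumder, Molinaro and Wang proved that, for any semi-norm objective and $k\ge15$, its $\ell_1$-relaxation overestimates the optimum by a factor of at most $2.95$, and that a specific randomized rounding finds, with positive probability, a feasible solution within a factor $3.25$ of the relaxation. We prove both statements by one half-page argument, which uses a telescoping sum and Jensen's inequality and needs neither tail bounds nor duality. It works for all $k\ge1$, lowers $3.25$ to $2.996$ for the same algorithm, and replaces $2.95$ by the optimal constant $\sqrt2$ of Argyriou, Foygel and Srebro.

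\smallskip
\noindent\textbf{Keywords.} Sparse principal component analysis, $\ell_1$-relaxation, Randomized rounding
\end{abstract}

\section{Introduction}

\paragraph{Sparse PCA and its $\ell_1$-relaxation.}
Let $A$ be an $n\times n$ covariance matrix and let $\|x\|_0$ count the nonzero entries of $x\in\R^n$. SPCA maximizes $\|x\|_A=\sqrt{x^\top Ax}$ over the first of the sets
\[
S_k=\{x:\|x\|_2\le1,\ \|x\|_0\le k\},\qquad
T_k=\{x:\|x\|_2\le1,\ \|x\|_1\le\sqrt k\},
\]
and its $\ell_1$-relaxation maximizes the same function over the second.

The main theorem of Dey, Mazumder, Molinaro and Wang~\cite[Theorem~1]{DMMW} makes two assertions, for $k\ge15$ and with any semi-norm in place of $\|\cdot\|_A$. The first is that the two optimal values differ by a factor of at most $2.95$. The second concerns the rounding of Fountoulakis, Kundu, Kontopoulou and Drineas~\cite{FKKD} (Algorithm~\ref{algo} below), run with $\gamma=0.4051$ and $g=2.996$: with positive probability it returns a point of $S_k$ worth at least $1/3.25$ of the relaxed optimum. The proof in~\cite{DMMW} estimates how much the infeasible outcomes contribute to the expected objective. This takes tail bounds for two norms, a sensitivity bound for the optimal value, a three-part estimate of a double sum, and a numerical choice of parameters.

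\paragraph{Other proofs of the first assertion.}
By convexity, an inclusion $T_k\subseteq\rho\conv(S_k)$ gives the first assertion with constant $\rho$. Plan and Vershynin~\cite{PV} obtain $\rho=2$ by sorting the coordinates and cutting them into blocks of size $k$. Dey, Mazumder and Wang~\cite{DMW} refine the block argument to $\rho=1+\sqrt{k/(k+1)}$. The closest result to ours is that of Argyriou, Foygel and Srebro~\cite[Section~3]{AFS}, who showed in 2012, in the language of the $k$-support norm, that $\rho=\sqrt2$ works and is the best constant independent of $k$. Their proof is short. It passes to the two dual norms, identifies them as a top-$k$ Euclidean norm and an infimal convolution, and compares them by soft-thresholding a sorted vector.

These inclusions do not give the second assertion, because the rounding can reach only finitely many vectors, whose nonzero entries are fixed in advance. We know of no earlier proof of the whole theorem other than the one in~\cite{DMMW}.

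\paragraph{Our result: one short argument for both assertions.}
We show that the infeasible outcomes need not be estimated at all. Every $k$-sparse outcome of the rounding satisfies the $\ell_2$ constraint automatically, and the rounding can be re-correlated so that it is always $k$-sparse and still unbiased. Jensen's inequality then gives the constant $\sqrt2$, without the duality and sorting of~\cite{AFS}. The second assertion takes one more line.

The sampling scheme we use is Madow's systematic sampling~\cite{Madow}. Its use, and that of related schemes, for unbiased sparsification of vectors is well established; see Barnes et al.~\cite{Barnes} and Weare and Webber~\cite{WW}. Decompositions of a vector into a convex combination of sparse vectors also appear in Cai and Zhang~\cite{CZ} and Xu and Xu~\cite{XX}. Thus neither the tool nor the constant $\sqrt2$ is new. Our contribution is the resulting proof of the theorem of~\cite{DMMW}, which is self-contained and invokes none of these results.

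\section{Main results}

Throughout, $n$ and $k$ are positive integers, $[n]=\{1,\dots,n\}$, and $u\circ v$ is the coordinatewise product of two vectors. As in~\cite{DMMW}, a \emph{semi-norm} is a function $\phi:\R^n\to\R_+$ with $\phi(u+v)\le\phi(u)+\phi(v)$ and $\phi(\lambda u)=\lambda\phi(u)$ for all $u,v\in\R^n$ and $\lambda\ge0$. Symmetry is not required. Such a function is convex, hence continuous, and we set
\[
\optz\triangleq\max_{x\in S_k}\phi(x),\qquad \opto\triangleq\max_{x\in T_k}\phi(x).
\]
A vector is called \emph{feasible} if it lies in $S_k$.

The rounding procedure of~\cite{FKKD,DMMW} is stated next, with $\gamma=1$ also allowed. It divides by $\|x\|_1$, so it takes a nonzero maximizer. One always exists, since $\phi\ge0=\phi(0)$.

\begin{algorithm}[H]
\caption{Independent rounding}
\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} a maximizer $x\ne0$ of $\phi$ over $T_k$, and numbers $\gamma\in(0,1]$, $g>0$
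\State $p_i\gets\min\{\gamma k|x_i|/\|x\|_1,\,1\}$ for $i\in[n]$
\State Draw independent $\e_1,\dots,\e_n\in\{0,1\}$ with $\Pr(\e_i=1)=p_i$
\State $X_i\gets\e_ix_i/p_i$ for $i\in[n]$, read as $0$ when $x_i=0$
\State \textbf{Return} $X/g$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Every semi-norm $\phi$ and every $k\ge1$ satisfy
\[
\optz\le\opto\le\sqrt2\cdot\optz .
\]
Furthermore, if $\gamma\in(0,1]$ and $g\ge\sqrt{1+\gamma^{-2}}$, then with positive probability the output of Algorithm~\ref{algo} is feasible and has value $\phi(X/g)\ge\opto/g$.
\end{theorem}

This contains \cite[Theorem~1]{DMMW}. Indeed $\sqrt2<2.95$; the parameters $\gamma=0.4051$ and $g=2.996$ are admissible because $1+\gamma^{-2}<1+0.4^{-2}=7.25<g^2$; and $g<3.25$.

The idea of the proof is that a statement made ``with positive probability'' asks for just one good outcome of $\e$. We may look for it under any distribution with the same marginals, since each outcome of such a distribution is also a possible outcome of independent coins. We pick a distribution all of whose outcomes are feasible, and take an outcome that is at least as good as the average.

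It is remarked in~\cite{DMMW} that, at a small cost in the constant $3.25$, repeated runs raise the success probability to any prescribed constant. This is not part of their theorem, but it too is easy to recover, and at no cost in the constant.

\begin{theorem}\label{thm:prob}
Let $k\ge15$, $\gamma=0.4051$ and $g=2.996$. The output of Algorithm~\ref{algo} is feasible and has value at least $\opto/3.25$ with probability at least
\[
\frac{k}{k+1000}-0.41\cdot(0.74)^k>\frac1{100}.
\]
\end{theorem}

Finally, the example of~\cite[Section~3]{AFS} shows that $\sqrt2$ cannot be lowered, even for $\phi=\|\cdot\|_A$ with $A$ of rank one. Take $n=k^2+1$ and $A=aa^\top$ with $a=(\sqrt k,1,\dots,1)$. Then $\optz=\sqrt{2k-1}$, while $(k^{3/2},1,\dots,1)/(k^{3/2}+k)$ lies in $T_k$ and has value $2k/(\sqrt k+1)$. The ratio tends to $\sqrt2$ as $k\to\infty$.

\section{Proof of Theorem \ref{thm:main}}

\subsection{Preliminaries}

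\begin{lemma}[Systematic sampling~\cite{Madow}]\label{lem:sample}
If $p\in[0,1]^n$ and $\sum_ip_i\le k$, then there is a random vector $Z\in\{0,1\}^n$ with $\E Z=p$ that never has more than $k$ ones.
\end{lemma}

\begin{proof}
Let $U$ be uniform on $[0,1)$, put $P_0=0$ and $P_i=p_1+\dots+p_i$, and define
\[
Z_i=\lfloor U+P_i\rfloor-\lfloor U+P_{i-1}\rfloor .
\]
Since $0\le p_i\le1$, we have $Z_i\in\{0,1\}$. Since $\E\lfloor U+t\rfloor=t$ for every real $t$, we have $\E Z_i=p_i$. The sum telescopes to $\sum_iZ_i=\lfloor U+P_n\rfloor\le k$.
\end{proof}

\subsection{Sparse Outcomes Are Feasible}

Let $x$ and $p$ be as in Algorithm~\ref{algo}, so that $\sum_ip_i\le\gamma k\le k$. With $\sign(0)=0$, define
\[
\tau=\frac{\|x\|_1}{\gamma k}\le\frac1{\gamma\sqrt k},
\qquad y_i=\sign(x_i)\max\{|x_i|,\tau\}.
\]
Since $p_i=\min\{|x_i|/\tau,1\}$, we have $x=y\circ p$ and $X=y\circ\e$.

\begin{lemma}\label{lem:feas}
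If $z\in\{0,1\}^n$ has at most $k$ ones and $g\ge\sqrt{1+\gamma^{-2}}$, then $(y\circ z)/g$ is feasible.
\end{lemma}

\begin{proof}
The vector has at most $k$ nonzero entries, and
\[
\|y\circ z\|_2^2\le\sum_iz_i(x_i^2+\tau^2)\le1+k\tau^2\le1+\gamma^{-2}\le g^2.\qedhere
\]
\end{proof}

\subsection{Conclusion of the Proof of Theorem \ref{thm:main}}

Take $Z$ from Lemma~\ref{lem:sample}. By Jensen's inequality,
\[
\E\,\phi(y\circ Z)\ge\phi(y\circ p)=\phi(x)=\opto .
\]
So some $z$ with $\Pr(Z=z)>0$ has $\phi(y\circ z)\ge\opto$. By Lemma~\ref{lem:feas}, the vector $(y\circ z)/g$ is feasible, and its value is at least $\opto/g$. Algorithm~\ref{algo} returns this vector whenever $\e=z$, and
\[
\Pr(\e=z)=\prod_i\Pr(Z_i=z_i)\ge\Pr(Z=z)^n>0 .
\]
This proves the second assertion. Its case $\gamma=1$, $g=\sqrt2$ gives $\optz\ge\opto/\sqrt2$. Lastly, $S_k\subseteq T_k$ by the Cauchy--Schwarz inequality, so $\optz\le\opto$. \qed

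\section{Proof of Theorem \ref{thm:prob}}

We keep the notation of the previous section. By Lemma~\ref{lem:feas}, a run can fail only if $\e$ has more than $k$ ones or the value is too small. We bound the first event by an exponential moment and the second by the one-sided Chebyshev inequality, as Dey, Molinaro and Wang~\cite[Section~2.1.2]{DMoW} do for a matrix version of the problem.

\paragraph{Sparsity.}
Let $N=\sum_i\e_i$. By independence, $\E\gamma^{-N}=\prod_i\bigl(1+p_i(\gamma^{-1}-1)\bigr)\le e^{(1-\gamma)k}$. Markov's inequality gives
\begin{equation}\label{eq:sparse}
\Pr(N\ge k+1)\le\gamma\,(\gamma e^{1-\gamma})^k\le0.41\cdot(0.74)^k .
\end{equation}

\paragraph{Value.}
If $\opto=0$ the value is never too small, so assume $\opto>0$. Let $v$ be a subgradient of $\phi$ at $x$, and put $L=v^\top(X-x)$. Then $\E L=0$ and $\phi(X)\ge\opto+L$. Also $v^\top u\le\phi(x+u)-\phi(x)\le\phi(u)$ for every $u$.

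Let $V=\sum_ip_iv_i^2$. The vector $u=p\circ v$ has $\|u\|_2\le\sqrt V$ and, by Cauchy--Schwarz, $\|u\|_1\le\sqrt{kV}$. Hence $V=v^\top u\le\phi(u)\le\sqrt V\,\opto$, that is, $V\le\opto^2$. Since $|y_i|\le\tau$ whenever $p_i<1$,
\[
\Var L=\sum_iv_i^2y_i^2\,p_i(1-p_i)\le\tau^2V\le\frac{\opto^2}{\gamma^2k}.
\]
The one-sided Chebyshev inequality states that $\Pr(L\le-t)\le\Var L/(\Var L+t^2)$ when $\E L=0$ and $t>0$. Apply it with $t=\delta\,\opto$, where $\delta=1-g/3.25$. As $\delta^2\gamma^2>1/1000$, we get
\begin{equation}\label{eq:value}
\Pr\left(\phi(X/g)<\frac{\opto}{3.25}\right)\le\Pr(L\le-t)\le\frac1{1+\delta^2\gamma^2k}\le\frac{1000}{k+1000}.
\end{equation}

A union bound over \eqref{eq:sparse} and \eqref{eq:value} gives the stated success probability. The bound increases with $k$, and at $k=15$ it exceeds $0.0147-0.0045>1/100$. \qed

\end{document}
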